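# NECESSARY AND SUFFICIENT CONVERGENCE CONDITIONS FOR DERIVATIVE-FREE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence frameworks for derivative-free optimization give sufficient conditions. We determine which conditions are necessary, for arbitrary deterministic methods and continuously differentiable cost functions with compact level sets. The main result concerns direct search, which observes only the outcomes of decrease tests. It covers runs with convergent iterates in which either the trial points approach the same limit or every trial point is tested against the current iterate. Such a run forces its limit to be stationary if and only if certain composite directions, formed by adding tests, satisfy a feasibility condition. With simple decrease, the condition is that their limits contain a positive base. In dimension at least two, the number of segments in a composite direction cannot be bounded. In these dimensions, if the iterates need not converge, no Borel condition on runs is both sound and complete. For methods that observe function values, classical extension theorems characterize global convergence without these restrictions. They also show that the Lucidi–Sciandrone conditions are necessary when trial points and iterates have a common limit, and that dense limiting directions are necessary to guarantee Clarke stationarity on locally Lipschitz functions.

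**Keywords.** Derivative-free optimization, direct search, positive bases, necessary conditions, Whitney extension.

**Mathematics Subject Classification.** 90C56, 65K05, 58C25.

**Abbreviated title.** Necessary and sufficient convergence conditions.

## 1. Introduction.

A method that minimizes $f:\mathbb R^n\to\mathbb R$ without derivatives must infer stationarity from what it learns at its trial points. The usual argument finds short steps near the iterate that give no significant decrease and whose directions positively span $\mathbb R^n$. It underlies pattern search [1], grid-based search [2], and the global convergence framework (GCF) of Lucidi and Sciandrone [3]. Bűrmen, Bratkovič, Puhan, Fajfar, and Tuma [4] extended GCF to direction sets of varying cardinality and showed that it then contains grid-based search. For nonsmooth functions, positive spanning sets are replaced by asymptotically dense directions [5]. Surveys are given in [6] and [7].

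Each extension of this kind brings more methods under one sufficient condition. It is natural to ask where the process ends. Does every convergent method conform to GCF? If not, is there a framework that contains them all?

The necessity results known to us concern particular algorithms: the Nelder–Mead method [8], pattern search [9], trust-region methods without geometry steps [10], and probabilistic direct search [11]. Results valid for all algorithms address other questions, such as the need for dense sampling in global optimization [12] or the number of evaluations required [13], [14].

This paper answers both questions for deterministic methods and continuously differentiable functions with compact level sets. The answers depend on what the method observes.

1. For direct search we obtain a necessary and sufficient condition on every run that *settles* (Theorem 4.1). This means that the iterates converge, and that either the trial points approach the same limit or every test involves the current iterate. If the condition fails in even one such run, the method converges to a nonstationary point of some cost function.
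2. For $n\ge2$ the condition is strictly weaker than positive spanning by the tested directions. It involves sums over arbitrarily many segments, and no bound on their number is possible (Theorem 5.2).
3. For $n\ge2$ and possibly nonconvergent iterates, every sound Borel framework omits a globally convergent direct search (Theorem 5.4).
4. For methods that observe function values, a finite iteration of the GCF construction characterizes global convergence (Theorem 6.1). On runs that settle, GCF itself is necessary (Corollary 6.2). The analogous result for Lipschitz functions shows that dense directions are necessary (Theorem 6.3).

As in [12] and [13], necessity is proved by constructing a second function that the method cannot distinguish from the first. When function values are observed, the extension theorems of Whitney [15], Glaeser [16], [17], and McShane [18] supply this function, and item 4 is a short consequence of their work. Items 1–3 are the main contribution. They rest on an extension theorem for systems of inequalities, Theorem 3.4, and on examples that mark its limits. We borrow two ideas. One is the construction of a potential from the absence of negative cycles, as in [19] and [20]. The other is the addition of comparisons so that terms cancel, as in measurement theory [21].

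Section 2 describes the methods considered. Section 3 introduces composite directions and proves the extension theorem. Sections 4 and 5 treat direct search, and Section 6 treats methods that use function values.

**Notation.** The euclidean norm is $\|x\|$, and $e_1,\dots,e_n$ are the coordinate vectors. The set $\mathcal F$ consists of the functions in $C^1(\mathbb R^n)$ whose level sets $\{f\le\alpha\}$ are all compact. The closed ball of radius $r$ about the point $x^*$ under discussion is $B(r)$.

## 2. An overview of the setting.

We place no restriction on how a method chooses its trial points, except that the choice is deterministic.

**DEFINITION 2.1.** *At step $k$, a method names an iterate $x_k$ and asks one question about $f$. Both are determined by the previous answers. A value-based method asks for $f(z)$ at a point $z$. A direct search chooses points $a,b$ and a number $c$, and asks whether $f(b)-f(a)\ge c$. The points occurring in the questions are the trial points.*

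Answers are exact, and the initial point is part of the method. A method that stops is regarded as repeating its last iterate and a trivial question. Simple decrease tests and rankings of points use $c=0$.

A negative answer to a test means $f(a)-f(b)>-c$. After renaming, the answers in a run therefore give inequalities

$$f(b_i)-f(a_i)\ge c_i,\qquad i=0,1,\dots, \tag{1}$$

some of which are known to be strict. We call the system of weak inequalities (1) the *record* of the run. The most common form of direct search is the following.

> **DESCENT SEARCH**
>
> **for** $k=0,1,\dots$ **do**
>
> 1. Using the previous outcomes, choose $z_k\in\mathbb R^n$ and $\rho_k\ge0$.
> 2. If $f(z_k)<f(x_k)-\rho_k$, set $x_{k+1}=z_k$. Otherwise set $x_{k+1}=x_k$.
>
> **end**

In its record $a_k=x_{k+1}$. An acceptance has $b_k=x_k$ and $c_k=\rho_k$, and a rejection has $b_k=z_k$ and $c_k=-\rho_k$. Pattern search and grid-based search have this form when they use only comparisons with the best point found so far. Trial points may be arbitrarily far from the iterate.

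**DEFINITION 2.2.** *A run settles at $x^*$ if $x_k\to x^*$ and at least one of the following holds:*

*(a) every neighborhood of $x^*$ contains all but finitely many of the distinct trial points;*

*(b) the method is a descent search.*

**DEFINITION 2.3.** *A method is globally convergent if, for every $f\in\mathcal F$, all cluster points of its iterates are stationary. It is reliable if no run on a function in $\mathcal F$ settles at a nonstationary point.*

For bounded iterates, global convergence means $\nabla f(x_k)\to0$, which is the conclusion in [3] and [4]. Every globally convergent method is reliable.

We say that a run *conforms to GCF* if it contains inequalities

$$f(y_k^j+\xi_k^jp_k^j)\ge f(y_k^j)-o(\xi_k^j),\qquad j=1,\dots,N_k, \tag{2}$$

where $N_k$ is bounded, $0<\xi_k^j\to0$, $\|y_k^j-x_k\|\to0$, and every cluster point of the sets of unit vectors $\{p_k^j\}_j$ positively spans $\mathbb R^n$. In [4] the points $y_k^j$ are iterates. We follow [3] in allowing other points, but require both points in (2) to be trial points. Without that requirement, every sequence converging to a stationary point would conform.

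We shall use Whitney's theorem [15] in the following form. Let $E$ be compact, let $\varphi:E\to\mathbb R$, and let $G:E\to\mathbb R^n$ be continuous. Suppose that

$$|\varphi(w)-\varphi(v)-G(v)^T(w-v)|=o(\|w-v\|) \tag{3}$$

uniformly for $v,w\in E$ as $\|w-v\|\to0$. Then $\varphi$ has a compactly supported $C^1$ extension whose gradient equals $G$ on $E$.

## 3. Composite directions and GCF.

Fix a record and a point $x^*$. Let $Z$ consist of $x^*$ and the points occurring in the record. When several inequalities (1) are added, some terms may cancel, and the others can be paired anew.

**DEFINITION 3.1.** *A probe of radius $r$ consists of a finite list $I$ of indices, with repetitions allowed, and $N\ge1$ pairs $(v_j,w_j)$ of distinct points of $Z\cap B(r)$, called links, such that*

$$\sum_{i\in I}\bigl(g(b_i)-g(a_i)\bigr)=\sum_{j=1}^N\bigl(g(w_j)-g(v_j)\bigr) \tag{4}$$

*for every function $g:Z\to\mathbb R$. Its length, composite direction, and slope are*

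$$\ell=\sum_{j=1}^N\|w_j-v_j\|,\qquad p=\frac1\ell\sum_{j=1}^N(w_j-v_j),\qquad \sigma=\frac1\ell\sum_{i\in I}c_i.$$

**DEFINITION 3.2.** *The limit set $\Lambda\subseteq\mathbb R^n\times\mathbb R$ consists of all limits of $(p,\sigma)$ along sequences of probes whose radii tend to zero. It is feasible if for every $u\ne0$ some $(p,\sigma)\in\Lambda$ satisfies $u^Tp<\sigma$.*

A single test near $x^*$, or a chain of tests with both ends near $x^*$, gives a probe with one link. Such probes supply the inequalities (2).

Probes with more links carry further information. For example, let $f(s,t)=t^3+s^4t$ and $x^*=0$. For small $h>0$ we have

$$f(h,h^3)\ge f(0,2h^3),\qquad f(0,0)\ge f(h,0).$$

Both tests are asymptotically horizontal. Their sum is

$$[f(h,h^3)-f(h,0)]+[f(0,0)-f(0,2h^3)]\ge0,$$

a probe with direction $-e_2/3$ and slope zero. We obtain the downward direction although $f$ decreases strictly along every downward step.

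**LEMMA 3.3.** *If $g\in C^1$ satisfies the record, then $\nabla g(x^*)^Tp\ge\sigma$ for all $(p,\sigma)\in\Lambda$.*

*Proof.* Put $\omega_g(r)=\max_{x\in B(r)}\|\nabla g(x)-\nabla g(x^*)\|$. For a probe of radius $r$, the mean value theorem gives

$$\Bigl|\frac1\ell\sum_j\bigl(g(w_j)-g(v_j)\bigr)-\nabla g(x^*)^Tp\Bigr|\le\omega_g(r). \tag{5}$$

By (1) and (4), $\sigma\le\nabla g(x^*)^Tp+\omega_g(r)$. Let $r\to0$. □

The next theorem says that the record places no other restriction on the gradient.

**THEOREM 3.4.** *Suppose that $f\in C^1$ satisfies the record and that $Z\setminus B(r)$ is finite for every $r>0$. Let $u\in\mathbb R^n$. There is a function $g\in C^1$ that satisfies the record and has $\nabla g(x^*)=u$ if and only if*

$$u^Tp\ge\sigma\quad\text{for all }(p,\sigma)\in\Lambda. \tag{6}$$

*In that case $g-f$ can be chosen with compact support.*

*Proof.* Necessity is Lemma 3.3. Assume (6), take $x^*=0$, and put

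$$\gamma=u-\nabla f(0),\qquad s_i=f(b_i)-f(a_i)-c_i\ge0.$$

We need a compactly supported $\varphi\in C^1$ with $\nabla\varphi(0)=\gamma$ and

$$\varphi(b_i)-\varphi(a_i)\ge-s_i\quad\text{for all }i. \tag{7}$$

Then $g=f+\varphi$ has the required properties.

*Step 1: small probes.* For every $\varepsilon>0$ there is $\bar r>0$ such that all probes of radius $\bar r$ satisfy

$$\sum_{i\in I}s_i+\sum_j\bigl(\gamma^T(w_j-v_j)+\varepsilon\|w_j-v_j\|\bigr)\ge0. \tag{8}$$

Indeed, by (4) and (5), the left side divided by $\ell$ is at least $u^Tp-\sigma+\varepsilon-\omega_f(\bar r)$. If the claim failed, there would be probes with radii tending to zero and $\sigma\ge u^Tp+\varepsilon/2$. Their directions satisfy $\|p\|\le1$. Their slopes are bounded below by this inequality, and above by the proof of Lemma 3.3 applied to $f$. A convergent subsequence would contradict (6).

*Step 2: all scales at once.* Put $\eta_0=\|\gamma\|+2$ and $\eta_k=2^{1-k}$ for $k\ge1$. Given radii $\infty=r_0>r_1>\dots>r_m>0$, define a directed multigraph $\mathcal G_m$ on $Z$ with the following arcs.

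- For each $i$ there is a *test arc* from $b_i$ to $a_i$, of weight $s_i$.
- For $0\le k\le m$ and distinct $v,w\in Z\cap B(r_k)$ there is a *link of level $k$* from $v$ to $w$, of weight
$$\gamma^T(w-v)+(\eta_k-2^{-m})\|w-v\|.$$

We choose the radii so that no $\mathcal G_m$ has a closed walk of negative weight. In $\mathcal G_0$ every weight is nonnegative.

Suppose that $\mathcal G_m$ has the required property. Set $\varepsilon=2^{-m-1}$ and take $\bar r$ from Step 1. The points of $Z\setminus B(\bar r)$ are finite in number and isolated in $Z$. Hence there is $\delta>0$ such that every link with an end outside $B(\bar r)$ has length at least $\delta$. Choose

$$0<r_{m+1}<\min(\bar r,r_m/2),\qquad 4\eta_0r_{m+1}\le\varepsilon\delta.$$

Passing from $\mathcal G_m$ to $\mathcal G_{m+1}$ raises the weight of every existing link by $\varepsilon$ times its length. So it suffices to consider a closed walk that contains a link of level $m+1$. Deleting all such links leaves walks in $\mathcal G_m$ that begin and end in $B(r_{m+1})$. Call one of them an *excursion* if it contains a link with an end outside $B(\bar r)$.

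Consider an excursion from $v$ to $w$. If $v\ne w$, it can be closed by a link of level 0. In either case the induction hypothesis shows that its weight in $\mathcal G_m$ is at least $\gamma^T(w-v)-\eta_0\|w-v\|$. Its weight in $\mathcal G_{m+1}$ is therefore at least

$$\gamma^T(w-v)-2\eta_0r_{m+1}+\varepsilon\delta\ \ge\ \gamma^T(w-v)+\varepsilon\|w-v\|.$$

Replace each excursion by a single link from $v$ to $w$ with this last weight, or delete it if $v=w$. On every other link, the coefficient of the length is at least $\varepsilon$, and we lower it to $\varepsilon$. These changes do not increase the weight of the closed walk.

All links of the new closed walk lie in $B(\bar r)$. If it has no links, its weight is a sum of numbers $s_i\ge0$. Otherwise, summing the increments of an arbitrary function around the walk gives (4). The walk is then a probe, and its weight is nonnegative by (8). This completes the induction.

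*Step 3: the function.* Form the graph with all test arcs and all links, giving a link of level $k$ the weight $\gamma^T(w-v)+\eta_k\|w-v\|$. Each closed walk lies in some $\mathcal G_m$, where its weight is no larger. Thus its weight is nonnegative.

Let $\varphi(z)$ be the infimum of the weights of walks from $0$ to $z$. It is finite, because links of level 0 join any two distinct vertices in both directions. Along each arc, $\varphi$ increases by at most the weight of the arc. The test arcs give (7). The links, taken in both directions, give

$$|\varphi(w)-\varphi(v)-\gamma^T(w-v)|\le\eta_k\|w-v\|,\qquad v,w\in Z\cap B(r_k).$$

The set $Z$ is compact, and pairs of distinct points of $Z$ whose distance tends to zero must tend to $0$. Hence (3) holds with $G\equiv\gamma$, and Whitney's theorem completes the proof. □

## 4. Direct search in the completed framework.

We now prove the main result. Theorem 3.4 does not apply directly to a descent search, whose rejected points may accumulate anywhere. We handle this by passing to a suitable part of the record.

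**THEOREM 4.1.** *Suppose that a run of a direct search on $f\in\mathcal F$ settles at $x^*$. The following statements are equivalent.*

1. *Every $g\in\mathcal F$ that gives the same answers as $f$ has $\nabla g(x^*)=0$.*
2. *The limit set $\Lambda$ is feasible.*

*If $\Lambda$ is not feasible, a function $g$ violating the first statement can be chosen with $g-f$ and $\nabla g-\nabla f$ uniformly as small as desired.*

*Proof.* The second statement implies the first by Lemma 3.3. Suppose that $\Lambda$ is not feasible, so that some $u\ne0$ satisfies (6). Take $x^*=0$. We may assume $\nabla f(0)=0$, since otherwise $g=f$ will do. Define $s_i$ as before.

It suffices to find a bounded $\chi\in C^1$ with bounded gradient such that

$$\nabla\chi(0)\ne0,\qquad \chi(b_i)-\chi(a_i)\ge-s_i\quad\text{for all }i. \tag{9}$$

For $0<t<1$, the function $g=f+t\chi$ then belongs to $\mathcal F$ and satisfies

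$$g(b_i)-g(a_i)-c_i\ge(1-t)s_i.$$

All inequalities of the record persist, and the strict ones stay strict. Thus $g$ produces the same run.

In case (a) of Definition 2.2, Theorem 3.4 provides $\chi$. Consider case (b). The set $X=\{x_k:k\ge0\}\cup\{0\}$ is compact and contains every $a_i$. Choose a smooth function $\psi\ge0$ that vanishes exactly on $X$ and equals 1 outside some ball. Then $\nabla\psi(0)=0$. Put

$$\tau_i=s_i+\psi(b_i).$$

We claim that $\tau_i$ cannot tend to zero along a subsequence on which $b_i$ stays away from $0$. Otherwise a further subsequence would have $b_i\to b\in X\setminus\{0\}$. The point $b$ is an iterate that was later replaced, so $f(b)>f(0)$. For large $i$ these tests are rejections, because an acceptance has $b_i=x_i\to0$. Hence $c_i\le0$ and

$$s_i\ge f(b_i)-f(a_i)\to f(b)-f(0)>0,$$

a contradiction.

Let $I_1=\{i:\|b_i\|>1\}$ and $I_k=\{i:1/k<\|b_i\|\le1/(k-1)\}$ for $k\ge2$. By the claim, there is $t_k>0$ such that $\tau_i\ge t_k$ for all but finitely many $i\in I_k$. The triples $(a_i,b_i,s_i)$ with $\tau_i<1$ form a bounded set. We can therefore choose a finite set $J_k\subseteq I_k$ with two properties. It contains every $i\in I_k$ with $\tau_i<t_k$. For every $i\in I_k$ with $\tau_i<1$, it contains an index $j$ such that

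$$\|a_i-a_j\|+\|b_i-b_j\|+|s_i-s_j|\le t_k. \tag{10}$$

Retain only the tests in $\bigcup_kJ_k$ and those with $b_i=0$. This smaller record satisfies the hypothesis of Theorem 3.4, and its limit set is contained in $\Lambda$. We obtain a compactly supported $\varphi\in C^1$ with $\nabla\varphi(0)\ne0$ that satisfies (7) for the retained tests. After multiplication by a small positive constant, $\varphi$ is also 1-Lipschitz and $|\varphi|\le1/2$.

Every test now satisfies

$$\varphi(b_i)-\varphi(a_i)\ge-2\tau_i.$$

This is immediate if the test was retained or if $\tau_i\ge1$. In the remaining case, (10) bounds the left side below by $-s_i-t_k\ge-2\tau_i$. Since $\psi(a_i)=0$, the function $\chi=\varphi/2+\psi$ satisfies (9). □

**COROLLARY 4.2.** *A direct search is reliable if and only if $\Lambda$ is feasible in every run on $\mathcal F$ that settles. If all tests have $c=0$, this holds if and only if, in every such run, the limits of the composite directions contain a positive base for $\mathbb R^n$.*

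*Proof.* The first assertion follows from Theorem 4.1. If all slopes vanish, feasibility says that the limiting directions lie in no closed half-space bounded by a hyperplane through the origin. By separation, this means that they positively span $\mathbb R^n$. Finitely many of them then generate all $\pm e_i$, and a minimal such subset is a positive base. □

The base has between $n+1$ and $2n$ members [22]. Thus the bound on the number of directions in [4] costs no generality, once composite directions are admitted.

## 5. Limits of convergence frameworks.

We show that Theorem 4.1 needs arbitrarily many links, and that convergence of the iterates is essential. Both examples are descent searches with simple decrease.

Let $\mathbf y=(y_0,y_1,\dots)$ be a bounded sequence of distinct points, none of which is a cluster point of the sequence. The method $\mathcal A_{\mathbf y}$ starts at $y_0$ and tries $y_1,y_2,\dots$ for as long as they are accepted. After the first rejection, it tries the members of a fixed dense sequence in $\mathbb R^n$. Call $\mathbf y$ *conclusive* if every $C^1$ function that is nonincreasing along $\mathbf y$ is stationary at all cluster points of $\mathbf y$.

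**LEMMA 5.1.** *There is $f\in\mathcal F$ on which $\mathcal A_{\mathbf y}$ accepts the whole sequence. If $\mathbf y$ is conclusive, then $\mathcal A_{\mathbf y}$ is globally convergent. Otherwise $f$ can be chosen so that some cluster point of $\mathbf y$ is nonstationary.*

*Proof.* Take $f_0\in\mathcal F$ that vanishes along $\mathbf y$. Let $\beta_k$ be a smooth bump function equal to 1 at $y_k$ and to 0 at all other members of the sequence. If $t_k>0$ decreases strictly and fast enough, then $f=f_0+\sum_kt_k\beta_k$ belongs to $\mathcal F$ and decreases strictly along $\mathbf y$.

In any run with a rejection, the values at the iterates tend to the global minimum. In any other run, the iterates are $\mathbf y$. This proves the second assertion.

Finally, suppose that $g$ shows $\mathbf y$ to be inconclusive. A cutoff makes its support compact. Then $f+tg$ has the required properties for all but at most one $t>0$. □

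**THEOREM 5.2.** *Let $n\ge2$. There is a globally convergent descent search with simple decrease that has a run on $\mathcal F$ with the following properties. Its trial points converge to $0$. For every $N$, all limiting directions of probes with at most $N$ links lie in the half-space $\{p:e_n^Tp\ge0\}$.*

*Proof.* For $k\ge1$ put

$$h_k=2^{-k^2},\qquad y_{k,j}=4^{-k}(2+j/k)e_1,\quad j=0,\dots,k.$$

The sequence $\mathbf y$ consists of consecutive stages. Stage $k$ lists, in this order,

1. the point $y_{k,0}+\frac12kh_ke_n$;
2. the two points $y_{k,j}+h_ke_n$ and $y_{k,j}$, for $j=1,\dots,k$;
3. the point $y_{k,0}$;
4. the points $\pm4^{-k}e_i$, for $i<n$.

Call the vertical segments over the points $y_{k,j}$ *rods*. Stage $k$ has one long rod and $k$ short rods.

Let $g\in C^1$ be nonincreasing along $\mathbf y$. Then $g\ge g(0)$ on the sequence, so $\partial_ig(0)=0$ for $i<n$. Put $\alpha=\partial_ng(0)$. The short rods give $\alpha\ge0$. The decrease along the long rod is at least the total decrease along the short rods, so

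$$\tfrac12kh_k(\alpha+o(1))\ge kh_k(\alpha+o(1)).$$

Hence $\alpha=0$, and $\mathbf y$ is conclusive. Lemma 5.1 supplies the method and a run with iterates $\mathbf y$.

Consider a probe of this run with at most $N$ links. Let $k$ be the earliest stage containing an end of a link. As the radius tends to zero, $k\to\infty$, so we may assume $k\ge2N$. The last coordinate of every end lies in $[0,kh_k]$.

Suppose that some link with an end in stage $k$ is not a rod. Its length is at least $4^{-k}/(4k)$, and therefore

$$|e_n^Tp|\le4Nk^24^kh_k\to0.$$

Otherwise every link meeting stage $k$ is a rod, in one of its two orientations. Define a nonincreasing function $G$ along $\mathbf y$ as follows. It equals $kh_k/2$ up to and including the first point of stage $k$. It falls by exactly $h_k$ along each short rod used in the probe. It vanishes from $y_{k,0}$ onward, and at $0$. Such a function exists because $N\le k/2$.

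Applying (4) to $G$ shows that the links of stage $k$ have nonnegative total vertical displacement. The later links contribute at least $-N(k+1)h_{k+1}$, and $\ell\ge h_k$. Thus

$$e_n^Tp\ge-N(k+1)h_{k+1}/h_k\to0.\qquad\square$$

In particular, the inequalities (2) cannot be obtained in this run from the tests and their transitive consequences.

To treat nonconvergent iterates, we need a general notion of a framework. The *history* of a run of a descent search is the sequence $(x_k,z_k,\rho_k)_{k\ge0}$. Histories carry the product topology.

**DEFINITION 5.3.** *A framework is a set of histories. It is sound if, whenever a run on $f\in\mathcal F$ has its history in the set, all cluster points of the iterates are stationary. It is complete if it contains the history of every run on $\mathcal F$ of every globally convergent descent search.*

Conditions written with arithmetic operations, inequalities, limits, and quantifiers over indices define Borel sets of histories.

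**THEOREM 5.4.** *For $n\ge2$, no Borel framework is both sound and complete. More precisely, every sound Borel framework omits a run of a globally convergent descent search with simple decrease, and this run has only countably many cluster points.*

*Proof.* A *tree* is a set of finite binary words that is closed under taking prefixes. Call a tree *good* if none of its infinite branches contains infinitely many ones. The set of good trees is not Borel. This follows from the corresponding fact for well-founded trees on the nonnegative integers [23, Theorem 27.1], by encoding $(k_1,k_2,\dots)$ as $0^{k_1}10^{k_2}1\cdots$.

We construct a sequence $\mathbf y(T)$, depending continuously on the tree $T$, that is conclusive exactly when $T$ is good. Consider the history in which all of $\mathbf y(T)$ is accepted. By Lemma 5.1, a sound framework can contain this history only if $T$ is good. If the framework is Borel, it must therefore omit this history for some good $T$. The method $\mathcal A_{\mathbf y(T)}$ is then globally convergent, as required.

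*Construction.* Assign the points $e_1/j$, $j\ge1$, bijectively to the finite binary words $t$, and denote them by $q_t$. Put $\Omega=\{q_t\}_t\cup\{0\}$. Let $\lambda_t=2^{-j}$, where $j$ is the position of the last one in $t$, and let $\lambda_t=1$ if $t$ contains no one.

For each word $t$ there is a *sum task*, involving $t,t0,t1$, and a *cut task*, involving only $t$. For each $t$ and each $d\in\{\pm e_1,\dots,\pm e_{n-1}\}$ there is also a *flat task*, involving only $t$. For sum and cut tasks set $d=e_1$. Fix a list in which every task occurs infinitely often. Stage $k$ carries out its $k$th entry.

For each word $t$ involved in stage $k$, define the *site* $y_{k,t}=q_t+\theta_kd$. Choose $0<\theta_k<1/k$ so that all sites are distinct and lie outside $\Omega$. The sites accumulate exactly on $\Omega$. Let $\delta_k>0$ be the least distance from a site of stage $k$ to another site or to $\Omega$. Choose $h_k>0$ so that $h_{k+1}\le h_k/2$ and

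$$h_k/\lambda_t\le\min_{j\le k}\delta_j/j \tag{11}$$

for the words involved in stage $k$. Put $y_{k,t}^+=y_{k,t}+(h_k/\lambda_t)e_n$. None of these choices depends on $T$.

Omitting the index $k$, the stages list the following points:

- a sum task lists $y_{t0}^+,\ y_t^+,\ y_{t1}^+,\ y_{t0},\ y_t,\ y_{t1}$;
- a cut task lists $y_t^+,y_t$ if $t\in T$, and $y_t,y_t^+$ if $t\notin T$;
- a flat task lists $y_t$.

The resulting sequence $\mathbf y(T)$ depends continuously on $T$. Its points are distinct and lie outside its cluster set $\Omega$.

*Good trees.* Let $T$ be good, and let $g\in C^1$ be nonincreasing along $\mathbf y(T)$. Then $g$ is constant on $\Omega$ and is at least this constant on the sequence. The flat tasks give $\partial_ig(q_t)=0$ for $i<n$.

Put $m_t=\partial_ng(q_t)/\lambda_t$. Along the sum and cut stages involving $t$,

$$\bigl(g(y_{k,t}^+)-g(y_{k,t})\bigr)/h_k\to m_t.$$

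If $g_1\ge\dots\ge g_6$ are the values in a sum task, then $0\le g_2-g_5\le(g_1-g_4)+(g_3-g_6)$. Together with the cut tasks, this gives

$$0\le m_t\le m_{t0}+m_{t1}\ \text{ for all }t,\qquad m_t=0\ \text{ for }t\notin T. \tag{12}$$

A good tree omits infinitely many words, so continuity gives $\nabla g(0)=0$. Since $\lambda_{t0^l}=\lambda_t$, it follows that $m_{t0^l}\to0$ as $l\to\infty$, for every $t$.

Fix $t$ and $\varepsilon>0$. Enumerate the infinite words that begin with $t$ and are eventually zero. For the $j$th, choose a prefix $t'$ extending $t$ with $m_{t'}\le\varepsilon2^{-j}$. Every other infinite word beginning with $t$ has a prefix that extends $t$ and lies outside $T$. By compactness, finitely many of these prefixes cover all infinite words beginning with $t$. Repeated use of (12) gives $m_t\le\varepsilon$. Hence $\nabla g=0$ on $\Omega$, and $\mathbf y(T)$ is conclusive.

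*Other trees.* Suppose that $T$ has a branch with infinitely many ones. Put $m_t=1$ for its prefixes and $m_t=0$ for all other words. Then $m_t=m_{t0}+m_{t1}$, and $\lambda_tm_t\to0$ as the length of $t$ tends to infinity.

Let $E$ be the compact set consisting of $\Omega$ and the points of the sequence. Set $g=0$ on $\Omega$. At a sum stage $k$, assign the six values

$$h_k\cdot(1+m_t,\ 1+m_t,\ 1+m_{t1},\ 1+m_{t1},\ 1,\ 1).$$

At the other stages set $g(y_{k,t})=h_k$, and at cut stages also set $g(y_{k,t}^+)=h_k(1+m_t)$. The values at stage $k$ lie in $[h_k,2h_k]$, and $g$ is nonincreasing along $\mathbf y(T)$.

Define $G=\lambda_tm_te_n$ at $q_t$ and at the points $y_{k,t},y_{k,t}^+$ of $E$, and put $G(0)=0$. This field is continuous and satisfies $\|G\|\le1$. The left side of (3), with $g$ in place of $\varphi$, vanishes for two points of $\Omega$ and for each pair $y_{k,t},y_{k,t}^+$.

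For any other pair of distinct points, let $k$ be the earliest stage containing one of them. Their distance is at least $\delta_k$, while (11) bounds the left side of (3) by $3\delta_k/k$. As the distance tends to zero, $k\to\infty$. Whitney's theorem therefore gives a $C^1$ extension of $g$. Its gradient at the cluster point assigned to the empty word is $e_n$, so $\mathbf y(T)$ is not conclusive. □

## 6. Value-based methods in GCF.

When function values are observed, global convergence has a finite description for arbitrary sets of trial points.

For a given run, let $T_1(x)\subseteq\mathbb R^{n+1}$ be the linear span of all limits of

$$\frac{(w-v,\ f(w)-f(v))}{\|w-v\|},$$

where $v\ne w$ are trial points tending to $x$. Let $T_{j+1}(x)$ be the span of all limits of vectors $\zeta_k\in T_j(y_k)$ with $y_k\to x$. These spaces are determined by the observed data.

Define $L_j(x)\subseteq\mathbb R^n$ in the same way from the directions $(w-v)/\|w-v\|$ alone. For $f\in C^1$, the mean value theorem and induction give

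$$T_j(x)=\{(p,\nabla f(x)^Tp):p\in L_j(x)\}. \tag{13}$$

Glaeser [16, Chapter II] proved the following; see also [17]. The spaces $L_j(x)$ do not change for $j\ge2n+1$. Moreover, near any point $x$ of its closure, the set from which they are constructed lies in a $C^1$ submanifold through $x$ of dimension $\dim L_{2n+1}(x)$.

**THEOREM 6.1.** *A value-based method is globally convergent if and only if*

$$T_{2n+1}(x^*)=\mathbb R^n\times\{0\}$$

*at every cluster point $x^*$ of the iterates, in every run on $\mathcal F$.*

*Proof.* Sufficiency follows from (13). For necessity, suppose that $L_{2n+1}(x^*)\ne\mathbb R^n$. By Glaeser's theorem there is a compactly supported $\varphi\in C^1$ that vanishes at all trial points and has $\nabla\varphi(x^*)\ne0$. This is also clear if $x^*$ lies outside their closure. The functions $f$ and $f+\varphi$ produce the same run, but cannot both be stationary at $x^*$. Thus global convergence requires $L_{2n+1}(x^*)=\mathbb R^n$, and (13) finishes the proof. □

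**COROLLARY 6.2.** *A value-based method is reliable if and only if every run on $\mathcal F$ that settles conforms to GCF. One can take $N_k=2n$.*

*Proof.* Sufficiency follows by dividing (2) by $\xi_k^j$ and passing to a subsequential limit.

Suppose that a run of a reliable method settles at $x^*$. Its trial points accumulate nowhere else. Hence $L_j(x)=\{0\}$ for $x\ne x^*$, and $L_j(x^*)=L_1(x^*)$ for all $j$. The preceding proof gives $L_1(x^*)=\mathbb R^n$. Choose $n$ sequences of pairs of trial points tending to $x^*$ whose limiting directions are linearly independent. Used in both orientations, they give $2n$ directions that converge to a positive base. Since $\nabla f(x^*)=0$, they satisfy (2). □

There is a similar converse for nonsmooth functions. Recall that $x^*$ is Clarke stationary for a locally Lipschitz $f$ if

$$f^\circ(x^*;d)=\limsup_{y\to x^*,\,t\downarrow0}\frac{f(y+td)-f(y)}t\ge0\quad\text{for all }d.$$

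**THEOREM 6.3.** *Consider the runs of a value-based method on all locally Lipschitz functions with compact level sets. The following statements are equivalent.*

1. *In every run, all cluster points of the iterates are Clarke stationary.*
2. *In every run, for every such cluster point $x^*$ and every unit vector $d$, there are trial points $v_k\ne w_k$ tending to $x^*$ with*
$$\frac{w_k-v_k}{\|w_k-v_k\|}\to d,\qquad\liminf_{k\to\infty}\frac{f(w_k)-f(v_k)}{\|w_k-v_k\|}\ge0.$$

*Proof.* The second statement and the Lipschitz property give $f^\circ(x^*;d)\ge0$.

Suppose that the second statement fails for $f$, $x^*$, and $d$. Then there is $\eta>0$ such that $f(w)-f(v)\le-\eta\|w-v\|$ for all pairs of trial points in $B(\eta)$ whose direction is within $\eta$ of $d$. Consider the sublinear function

$$q(y)=-\eta\,d^Ty+M\operatorname{dist}(y,\{td:t\ge0\}).$$

Unit vectors at distance at least $\eta$ from $d$ are bounded away from the ray, and $f$ is Lipschitz on $B(\eta)$. So, for large $M$, all trial points $v,w\in B(\eta)$ satisfy $f(w)-f(v)\le q(w-v)$.

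Following McShane [18], put $H(x)=\inf_v[f(v)+q(x-v)]$, with the infimum over these trial points. If there are none, put $H=q$. The function $H$ is Lipschitz, agrees with $f$ at these points, and satisfies $H(x+td)\le H(x)-\eta t$ for $t\ge0$.

Let $\beta$ be a smooth cutoff supported in $B(\eta)$ and equal to 1 near $x^*$. Then $g=f+\beta(H-f)$ is locally Lipschitz, has compact level sets, and produces the same run. But $g^\circ(x^*;d)\le-\eta$, so the first statement fails. □

A direct search can be simulated by a value-based method with the same trial points. Hence every deterministic method with this Clarke guarantee must generate all directions as limits of directions between trial points, even when it is run on a quadratic.

## 7. Conclusions.

For deterministic methods on $\mathcal F$, the reach of GCF can be described exactly. On runs that settle, it is necessary and sufficient for methods that observe function values. For direct search on such runs, it becomes necessary and sufficient once composite directions are admitted. In dimension at least two, these directions require arbitrarily many links. In those dimensions, no sound Borel framework covers all globally convergent descent searches.

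The results also give a test for failure. A single settling run with an infeasible limit set proves that a direct search is unreliable, even if that run finds the minimizer. The methods of Section 5 serve only to separate the conditions and are not proposed for computation.

Two assumptions are essential. The first is determinism. A method can poll both ways along one random line with shrinking steps, and switch to a globally convergent method after its first success. It converges almost surely for each $f\in\mathcal F$, although its trial points are collinear when it starts at a global minimizer. The second is the class of cost functions. If the gradient is known to be Lipschitz, an unsuccessful poll bounds it by a multiple of the step length divided by the cosine measure [6], so the directions may degenerate slowly. We claim no necessary conditions in either of these settings.
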